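\documentclass[10pt,a4paper]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\ek}{\varepsilon_{\kappa}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Po}{\operatorname{Po}}
\newcommand{\rsf}{r_{\mathrm{SF}}}

\title{Nearly Tight Bounds on the Satisfiability Threshold\\ of Power Law Random $k$-SAT for Large $k$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In power law random $k$-SAT, variables are drawn from a heavy-tailed distribution with exponent $\beta$. Friedrich, Krohmer, Rothenberger, Sauerwald and Sutton showed that for $\beta>(2k-1)/(k-1)$ such formulas are satisfiable at small constant densities, and unsatisfiable above a density given by the Single-Flip Method. The location of the transition between these bounds remained open for $k\ge3$.

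We locate it for large $k$. For every fixed power law with $\beta>2$, we give explicit upper and lower bounds of order $2^k$ whose difference is polynomial in $k$. If the $i$-th variable has probability proportional to $i^{-1/(\beta-1)}$, both bounds equal
\[
2^k\ln 2-(1+o_k(1))\,\frac{(\beta-1)^2}{2(\beta-2)\ln 2}\cdot\frac{2^{k/(\beta-1)}}{k}.
\]
For this distribution and $2<\beta<3$, the Single-Flip bound is too large by an amount exponential in $k$. We also determine the leading constant when $k\to\infty$ and $\beta\to2$ with $k(\beta-2)/(\beta-1)$ equal to a sufficiently large constant. The lower bound comes from the second moment of a signed sum over subcubes.
\end{abstract}

\section{Introduction}

Random formulas are the standard way to study typical instances of propositional satisfiability (SAT). A formula with $n$ variables and $m$ clauses of length $k$ has \emph{density} $r=m/n$. The basic question about a random model is at which density its formulas stop being satisfiable.

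\medskip\noindent
{\bf Uniform random SAT:}
When all variables are equally likely, this question has been answered. Friedgut~\cite{Friedgut} proved that the transition is sharp. Achlioptas and Peres~\cite{AP} located it at $2^k\ln2-\Oh(k)$, and Coja-Oghlan and Panagiotou~\cite{COP} at $2^k\ln 2-\frac12(1+\ln2)+o_k(1)$. Ding, Sly and Sun~\cite{DSS} found the exact value for large $k$. Recent preprints treat every $k\ge3$. Carenini~\cite{Carenini} proved that a limiting threshold exists (see also~\cite{OpenAI}), and Achlioptas and Vorobyev~\cite{AV} identified it with the survey propagation prediction.

\medskip\noindent
{\bf Power law random SAT:}
In industrial instances, some variables occur far more often than others. This led Ans\'otegui, Bonet and Levy~\cite{ABL09,ABL17} to draw the variables from a power law with some exponent $\beta$. Our starting point is the analysis of this model by Friedrich, Krohmer, Rothenberger, Sauerwald and Sutton~\cite{FKRSS}. They showed that for $\beta<\frac{2k-1}{k-1}$ the formula is unsatisfiable with high probability\footnote{That is, with probability $1-\Oh(n^{-\alpha})$ for some $\alpha>0$. The parameters $k$, $\beta$ and $\gamma$ are always fixed when $n\to\infty$. Limits in $k$ are taken afterwards.} at every constant density. For $\beta>\frac{2k-1}{k-1}$ they proved satisfiability below an unspecified small density, by shrinking every clause to two literals. They also derived an upper bound $\rsf$ of order $2^k$ from the Single-Flip Method of Kirousis et al.~\cite{KKKS}.

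Later, Friedrich and Rothenberger~\cite{FR18} gave conditions under which a non-uniform threshold is sharp, without locating it. For $k=2$ they determined the threshold for general distributions~\cite{FR19}. Omelchenko and Bulatov~\cite{OB19,OB21} studied the related configuration model. We know of no earlier result that locates the power law threshold for $k\ge3$, even to leading order as $k\to\infty$.

\medskip\noindent
{\bf Our results:}
Let variable $x_i$ be drawn with probability $p_i$. Our bounds are expressed through one function of a real parameter $T>0$. Put
\begin{equation}\label{eq:R}
H(T):=\sum_{i=1}^n\ln\bigl(2-e^{-Tp_i}\bigr),\qquad
\Lambda(T):=T-H(T),\qquad
R(T):=\frac{2^k(k-1)^{k-1}}{k^k}\cdot\frac{T^k}{n\,\Lambda(T)^{k-1}},
\end{equation}
and
\[
\rho_k(\vec p):=\min_{kn/2\le T\le kn}R(T).
\]
Section~\ref{sec:unsat} shows that this is an upper bound for every $k$.

\begin{restatable*}{theorem}{thmunsat}\label{thm:unsat}
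Let $\Phi$ be a random $k$-SAT formula with $k\ge2$, $m=\Theta(n)$ and $\|\vec p\|_2^2=o(1)$. If $m/n\ge R(T)+\eps$ for some $T=\Theta(n)$ and some constant $\eps>0$, then $\Phi$ is unsatisfiable with probability $1-e^{-\Omega(n)}$. In particular, this holds if $m/n\ge\rho_k(\vec p)+\eps$.
\end{restatable*}

Our main result, proved in Section~\ref{sec:sat}, is a nearly matching lower bound. Call $\vec p$ \emph{$\gamma$-spread} if every set of $h$ variables has total probability at most $(h/n)^\gamma$. Every power law with $\beta>2$ is $\gamma$-spread for some constant $\gamma>0$.

\begin{restatable*}{theorem}{thmsat}\label{thm:sat}
There is an absolute constant $\kappa_0$ such that the following holds. Let $0<\gamma\le\frac25$ and $k\gamma\ge\kappa_0$, and let $\Phi$ be a random $k$-SAT formula with a $\gamma$-spread distribution $\vec p$. Then $\Phi$ is satisfiable with high probability if
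\[
\frac mn\le\rho_k(\vec p)-(\kappa_0k\gamma)^{2\lfloor1/\gamma\rfloor}.
\]
\end{restatable*}

For a fixed power law and large $k$, the two theorems leave a gap that is polynomial in $k$, while $\rho_k(\vec p)$ is of order $2^k$. For the \emph{concrete} power law $p_i\propto i^{-1/(\beta-1)}$ one can take $\gamma=\min\{\frac{\beta-2}{\beta-1},\frac25\}$, so the gap is $\Oh(k^4)$ when $\beta>\frac52$.

For the concrete power law, let $r^-(k,\beta)$ be the supremum of the constant densities at which $\Phi$ is satisfiable with high probability. Let $r^+(k,\beta)$ be the infimum of those at which it is unsatisfiable with high probability. A statement about $r^\pm$ refers to both. Section~\ref{sec:location} evaluates our bounds.

\begin{restatable*}{theorem}{thmlocation}\label{thm:location}
For the concrete power law, the following holds as $k\to\infty$.
\begin{enumerate}
\item[(a)] If $\beta>2$ is fixed, then
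\[
r^\pm(k,\beta)=2^k\ln 2-(1+o(1))\,\frac{(\beta-1)^2}{2(\beta-2)\ln 2}\cdot\frac{2^{k/(\beta-1)}}{k}.
\]
\item[(b)] If $2<\beta<3$ is fixed, then the Single-Flip bound satisfies
\[
\rsf(k,\beta)-r^\pm(k,\beta)=(1+o(1))\,\frac{(\beta-1)^2}{8\ln2}\cdot2^{k(3-\beta)/(\beta-1)}.
\]
\item[(c)] Let $\kappa\ge\kappa_0$ be fixed, let $\beta=2+\frac{\kappa}{k-\kappa}$, and let $u$ be the positive solution of $e^{u/\kappa}+e^{-u}=2$. Then
\[
2^{-k}\,r^\pm(k,\beta)\longrightarrow\frac u\kappa\exp\left(\kappa\int_u^\infty\frac{dv}{v\,(2e^v-1)}\right).
\]
\end{enumerate}
\end{restatable*}

The constant $\kappa_0$ is large, so Theorem~\ref{thm:sat} covers neither small $k$ nor exponents very close to $\frac{2k-1}{k-1}$. Section~\ref{sec:all} supplements it with a cruder bound that does.

\begin{restatable*}{theorem}{thmall}\label{thm:all}
Let $k\ge3$, $\beta>\frac{2k-1}{k-1}$ and $\kappa=k\frac{\beta-2}{\beta-1}$. A random $k$-SAT formula with the concrete power law is satisfiable with high probability if $m/n\le 2^k/(20000\,\kappa^{3/2})$. Moreover, $r^-(k,\beta)\ge c_02^k$ for a constant $c_0>0$ that depends on neither $k$ nor $\beta$.
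\end{restatable*}

\noindent
{\bf Techniques:}
The upper bound adapts the interpolation method of Franz and Leone~\cite{FL} and Panchenko and Talagrand~\cite{PT}. As in Bayati, Gamarnik and Tetali~\cite{BGT}, we interpolate the probability of satisfiability itself. One-parameter interpolation bounds appear in work of Achlioptas and Menchaca-Mendez~\cite{AM}, and the variational formula of~\cite{AV} for the uniform model has a shape similar to~\eqref{eq:R}.

The lower bound has to deal with both ends of the distribution. Rare variables can often be flipped freely, so solutions come in large clusters, and counting solutions is too crude. In the uniform model this is handled by counting covers~\cite{COP,DSS}. We count subcubes instead, with a sign given by their dimension. Kroc, Sabharwal and Selman~\cite{KSS} proposed such alternating sums as estimates of the number of clusters. What makes the second moment tractable is that the \emph{overlap} of two subcubes has a true probability distribution, although their weights are signed.

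Frequent variables cause a different problem. Two assignments can agree on a fraction $x^\gamma$ of the probability mass by agreeing on only $xn$ variables. We therefore weight the clauses so that all terms of degree up to $1/\gamma$ cancel. This extends the balancing of Achlioptas and Peres~\cite{AP}, which cancels degree one. Wang, Yin, Yu and Zhang~\cite{WYYZ} cancel the first three degrees in the uniform model.

\section{The Model and Preliminaries}\label{sec:prelim}

We use the model of~\cite{FKRSS}, but order the variables so that $p_1\ge\dots\ge p_n>0$. We write $P_h:=p_1+\dots+p_h$. A \emph{random literal} equals each of $x_i$ and $\bar x_i$ with probability $p_i/2$.

\begin{definition}[Random $k$-SAT]
The formula $\Phi$ has $m$ independent clauses. Each consists of $k$ independent random literals, conditioned on their variables being distinct. The \emph{Poisson formula} $\Phi_M$ has $\Po(M)$ independent clauses, each consisting of $k$ independent random literals without any conditioning.
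\end{definition}

A clause of $\Phi_M$ repeats a variable with probability at most $\binom k2\|\vec p\|_2^2$. Suppose that $\|\vec p\|_2^2=o(1)$ and $m,M=\Oh(n)$. Conditioned on having exactly $m$ clauses and no repetitions, $\Phi_M$ is distributed as $\Phi$. Hence
\begin{equation}\label{eq:transfer1}
\Pr[\Phi\text{ sat}]\le e^{o(n)}\,\frac{\Pr[\Phi_M\text{ sat}]}{\Pr[\Po(M)=m]}.
\end{equation}
The number of clauses without repetitions is Poisson with mean $M-o(n)$, so also
\begin{equation}\label{eq:transfer2}
\Pr[\Phi\text{ unsat}]\le\Pr[\Phi_M\text{ unsat}]+e^{-\Omega(n)}\qquad\text{if }m\le M-\Omega(n).
\end{equation}

\begin{definition}[Power Laws~\cite{FKRSS}]
Let $\beta>2$ and $\gamma_\beta:=\frac{\beta-2}{\beta-1}$. In a \emph{general power law}, $p_i$ is proportional to a weight $w_i$, where $w_n=\Theta(1)$, $w_1=\Theta(n^{1/(\beta-1)})$, and for $w\in[w_n,w_1]$ a fraction $\Theta(w^{1-\beta})$ of the weights is at least $w$. In the \emph{concrete power law}, $p_i$ is proportional to $i^{-1/(\beta-1)}=i^{\gamma_\beta-1}$.
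\end{definition}

The concrete power law satisfies, uniformly in $i$,
\begin{equation}\label{eq:concrete}
np_i=(1+o(1))\,\gamma_\beta\,(i/n)^{\gamma_\beta-1}.
\end{equation}
A distribution is $\gamma$-spread, for $0<\gamma\le1$, if $P_h\le(h/n)^\gamma$ for all $h$. It then has this property for every smaller $\gamma$, and
\begin{equation}\label{eq:spread}
p_n\ge1-(1-\tfrac1n)^\gamma\ge\frac\gamma n,\qquad p_i\le\frac{P_i}i\le\frac{i^{\gamma-1}}{n^{\gamma}},\qquad\|\vec p\|_2^2\le p_1\le n^{-\gamma}.
\end{equation}

\begin{lemma}\label{lem:spread}
The concrete power law is $\gamma_\beta$-spread. Every general power law is $\gamma$-spread for some constant $\gamma>0$.
\end{lemma}
\begin{proof}
Let $\gamma=\gamma_\beta$. The function $1-(1-z)^\gamma$ is convex and vanishes at $0$. Therefore
\[
\frac{i^\gamma-(i-1)^\gamma}{i^{\gamma-1}}=\frac{1-(1-1/i)^\gamma}{1/i}
\]
decreases in $i$. It follows that $h^{-\gamma}\sum_{i\le h}i^{\gamma-1}$ increases in $h$, which is the first claim.

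A general power law has $w_i=\Oh((n/i)^{1/(\beta-1)})$ and total weight $\Theta(n)$. With $x=h/n$, we get $P_h\le\min\{Ax^{\gamma_\beta},1-a(1-x)\}$ for constants $A\ge1$ and $a>0$. Put $x_0=A^{-2/\gamma_\beta}$ and $\gamma=\min\{\gamma_\beta/2,ax_0\}$. If $x\le x_0$, then $Ax^{\gamma_\beta}\le x^\gamma$. If $x\ge x_0$, then $x^\gamma\ge1+\gamma\ln x\ge1-a(1-x)$.
\end{proof}

For functions $f,g$ of a clause of $\Phi_M$, we write $\langle f,g\rangle:=\E[fg]$ and $\|f\|^2:=\langle f,f\rangle$. We use the same notation for functions of a random literal, and of several independent literals or clauses. Further, $f^{\otimes j}(C_1,\dots,C_j):=f(C_1)\cdots f(C_j)$. The following form of the second moment method allows weights of either sign.

\begin{lemma}\label{lem:second}
Let $G$ be a finite set, and let $\pi\colon G\to\mathbb R$ satisfy $\pi(G):=\sum_{\sigma\in G}\pi(\sigma)\ne0$. For each $\sigma\in G$, let $f_\sigma$ be a bounded real function of a clause. Suppose that for each $\sigma$ there is an assignment such that $f_\sigma=1$ on all clauses it violates. Then
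\[
\Pr[\Phi_M\text{ unsat}]\le\frac1{\pi(G)^2}\sum_{\sigma,\tau\in G}\pi(\sigma)\pi(\tau)\left(e^{M\langle f_\sigma,f_\tau\rangle}-1\right).
\]
\end{lemma}
\begin{proof}
Let $L_\sigma:=e^{M\E f_\sigma}\prod_{C\in\Phi_M}(1-f_\sigma(C))$ and $Z:=\sum_\sigma\pi(\sigma)L_\sigma$. If $\Phi_M$ is unsatisfiable, every $L_\sigma$ has a zero factor, so $Z=0$. For bounded $f$ we have $\E\prod_{C\in\Phi_M}(1-f(C))=e^{-M\E f}$. This gives $\E L_\sigma=1$ and $\E[L_\sigma L_\tau]=e^{M\langle f_\sigma,f_\tau\rangle}$. The claim is now Chebyshev's inequality for $Z$.
\end{proof}

\section{Densities Above \texorpdfstring{$\rho_k$}{rho} are Unsatisfiable}\label{sec:unsat}

We gradually replace the clauses by unit clauses, for which the probability of satisfiability is explicit. We recall the statement.

\thmunsat
\begin{proof}
Let $M>0$. For $x\in[0,1]$, let $F_x$ consist of $\Phi_{(1-x)M}$ and $\Po(2xT)$ independent unit clauses, each a random literal. Put $P(x):=\Pr[F_x\text{ sat}]$. For a satisfiable formula $F$, let $q(F)$ be the probability that a random literal is false in all solutions of $F$. Adding a unit clause makes $F$ unsatisfiable with probability $q(F)$, and adding a $k$-clause does so with probability $q(F)^k$. Differentiating in the Poisson means gives
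\[
P'(x)=\E\Bigl[\mathbf 1_{\{F_x\text{ sat}\}}\bigl(Mq(F_x)^k-2Tq(F_x)\bigr)\Bigr]\ge-P(x)\max_{q\ge0}\,(2Tq-Mq^k).
\]
In $F_1$, each literal of $x_i$ occurs $\Po(Tp_i)$ times, independently. Thus $P(1)=\prod_i(2e^{-Tp_i}-e^{-2Tp_i})=e^{-\Lambda(T)}$, and
\begin{equation}\label{eq:interpolation}
\Pr[\Phi_M\text{ sat}]\le\exp\Bigl(\max_{q\ge0}\,(2Tq-Mq^k)-\Lambda(T)\Bigr).
\end{equation}
The maximum is attained where $2T=kMq^{k-1}$, and it equals $\Lambda(T)\,(nR(T)/M)^{1/(k-1)}$.

We have $\Lambda(T)=\sum_i\lambda(Tp_i)$ with $\lambda(\mu):=\mu-\ln(2-e^{-\mu})$. This function is convex and positive for $\mu>0$. Jensen's inequality gives $\Lambda(T)\ge n\lambda(T/n)=\Omega(n)$, and so $R(T)=\Oh(1)$. For $M=m$, the bound~\eqref{eq:interpolation} is therefore $e^{-\Omega(n)}$. The theorem follows from~\eqref{eq:transfer1}.
\end{proof}

To compare this with the Single-Flip Method, consider the concrete power law and define
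\begin{equation}\label{eq:theta}
\theta(u):=\int_0^1\ln\bigl(2-e^{-ux^{-1/(\beta-1)}}\bigr)\,dx=(\beta-1)\int_1^\infty\ln(2-e^{-uv})\,v^{-\beta}\,dv.
\end{equation}
By~\eqref{eq:concrete}, $H(un/\gamma_\beta)/n\to\theta(u)$. Since these functions are concave, also $H'(un/\gamma_\beta)\to\gamma_\beta\theta'(u)$, and both limits are locally uniform in $u>0$. The bound $\rsf(k,\beta)$ of~\cite[Theorem~4.2]{FKRSS}, in the limit of arbitrarily fine discretization, is the positive root $r$ of
\begin{equation}\label{eq:sf}
r\ln(1-2^{-k})+\theta\Bigl(\frac{k\gamma_\beta r}{2^k-1}\Bigr)=0.
\end{equation}

\begin{corollary}\label{cor:sf}
For all $k\ge2$ and $\beta>2$, we have $r^+(k,\beta)<\rsf(k,\beta)$.
\end{corollary}
\begin{proof}
For $0<q<1$, take $M=m/(1-q^k)$ and $T=tn$ with $t=krq^{k-1}/(2(1-q^k))$. By Stirling's formula, $-\ln\Pr[\Po(M)=m]=Mq^k+m\ln(1-q^k)+o(n)$. Now~\eqref{eq:transfer1} and~\eqref{eq:interpolation} give $\Pr[\Phi\text{ sat}]\le e^{nF(q,r)+o(n)}$, where
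\[
F(q,r):=r\ln(1-q^k)-(1-2q)t+\theta(\gamma_\beta t).
\]
At $(q,r)=(\frac12,\rsf)$ we have $F=0$ and $\partial_qF=\gamma_\beta\theta'(\gamma_\beta t)\,\partial_qt>0$. So $F(q,r)<0$ for some $q<\frac12$ and some $r<\rsf$.
\end{proof}

The improvement can be large for small $k$. Let $k=3$ and $\beta=\frac52$. Then $R(3un)\to32u^3/(3u-\theta(u))^2$. Since $\lambda'(\mu)=\sum_{j\ge1}2^{-j}(1-e^{-j\mu})$, we get for $u\to0$ that
\[
\frac{3u-\theta(u)}{u^{3/2}}=\frac32\int_u^\infty\frac{\lambda(\mu)}{\mu^{5/2}}\,d\mu\longrightarrow\int_0^\infty\frac{\lambda'(\mu)}{\mu^{3/2}}\,d\mu=2\sqrt\pi\sum_{j\ge1}\frac{\sqrt j}{2^j}>4.77.
\]
Hence $r^+(3,\frac52)<1.41$. The corresponding entry of~\cite[Table~1]{FKRSS} is $3.48$.

\section{Densities Slightly Below \texorpdfstring{$\rho_k$}{rho} are Satisfiable}\label{sec:sat}

This section proves the main result.

\thmsat

Throughout the section, $\kappa:=k\gamma\le k$ exceeds a sufficiently large absolute constant, and $n$ is large in terms of $k$ and $\gamma$. The symbol $\ek$ stands for nonnegative quantities bounded by a function of $\kappa$ alone that tends to $0$ as $\kappa\to\infty$. Its value may change between occurrences.

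\medskip\noindent
{\bf Parameters.}
For $T\in[kn/2,kn]$, put $\mu_i:=Tp_i$ and $y_i:=e^{-\mu_i}$. By~\eqref{eq:spread}, $\mu_i\ge\kappa/2$. So $y_i\le\frac14$, and for any absolute constants $A\ge0$ and $A'>0$,
\begin{equation}\label{eq:small}
\sum_i\mu_i^Ae^{-A'\mu_i}\le\ek n.
\end{equation}
In particular $H(T)=(\ln2-\ek)n$, and $s:=H'(T)=\sum_ip_iy_i/(2-y_i)$ satisfies $ks\le\ek$. The derivative $R'(T)$ has the sign of $T(1+(k-1)s)-kH(T)$. This is negative at $kn/2$ and positive at $kn$. From now on, let $T$ attain the minimum $\rho_k(\vec p)$. Then $T$ is an interior point, so
\begin{equation}\label{eq:stationary}
T\,(1+(k-1)s)=kH(T).
\end{equation}
Define $b_*:=T(1-s)/k$ and $c_*:=2^{-k}n\rho_k(\vec p)$. From~\eqref{eq:stationary} and~\eqref{eq:R} we obtain
\begin{equation}\label{eq:star}
\Lambda(T)=(k-1)b_*,\qquad c_*(1-s)^k=b_*,\qquad b_*,c_*=(\ln2\pm\ek)n.
\end{equation}
Finally, set
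\[
D:=\lfloor1/\gamma\rfloor,\qquad\zeta:=2^{-k}\cdot8e^{32+6D}(k/D)^{2D},\qquad c:=(1-2e^{10}\zeta)\,c_*,\qquad J:=\frac nk\,140^{-2/\gamma}.
\]
Since $\kappa\le k/D\le2\kappa$, we have
\begin{equation}\label{eq:sizes}
\zeta\le e^{-k/2},\qquad J\ge ne^{-\ek k},\qquad 0<c\le n.
\end{equation}

\medskip\noindent
{\bf A signed sum over subcubes.}
A \emph{subcube} is a vector $\sigma\in\{0,1,*\}^n$. We identify its entries with the sets $\{0\}$, $\{1\}$ and $\{0,1\}$. Its weight is $\pi(\sigma):=\prod_i\pi_i(\sigma_i)$, where
\[
\pi_i(0)=\pi_i(1):=\frac1{2-y_i},\qquad\pi_i(*):=-\frac{y_i}{2-y_i}.
\]
Each $\pi_i$ sums to $1$. For a literal $\ell$ of $x_i$, let $\varphi_\sigma(\ell):=1$ if some value in $\sigma_i$ makes $\ell$ false, and $\varphi_\sigma(\ell):=0$ otherwise. We center this function by putting
\[
q(\ell):=q_i:=\sum_\sigma\pi(\sigma)\varphi_\sigma(\ell)=\frac{1-y_i}{2-y_i}\in\bigl[\tfrac13,\tfrac12\bigr],\qquad\psi_\sigma:=\varphi_\sigma-q.
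\]
For a clause $C=(\ell_1,\dots,\ell_k)$, we expand $\prod_j\varphi_\sigma(\ell_j)$ in powers of $\psi_\sigma$ and drop all terms of degree at most $D$:
\begin{equation}\label{eq:g}
g_\sigma(C):=\sum_{I\subseteq[k],\,|I|>D}\ \prod_{j\in I}\psi_\sigma(\ell_j)\prod_{j\notin I}q(\ell_j).
\end{equation}
Let $N(C)$ be the probability of more than $D$ successes in $k$ independent trials with success probabilities $1-q(\ell_j)\ge\frac12$. It does not depend on $\sigma$, and $N(C)\ge1-2^{-k}(ek/D)^D\ge1-\zeta$. If some assignment in $\sigma$ violates $C$, then all $\varphi_\sigma(\ell_j)$ equal $1$, so $g_\sigma(C)=N(C)$. Hence the functions $f_\sigma:=g_\sigma/N$ are admissible in Lemma~\ref{lem:second}. We will apply it with
\[
G:=\Bigl\{\sigma:S_\sigma\le\frac1{10k}\Bigr\},\quad\text{where }S_\sigma:=\sum_{i:\,\sigma_i=*}2p_iq_i\le1,\qquad\text{and}\qquad M:=2^k(1-\zeta)^2c.
\]
Let $K(\sigma,\tau):=2^k\langle g_\sigma,g_\tau\rangle$. For every $j\ge1$,
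\[
\sum_{\sigma,\tau\in G}\pi(\sigma)\pi(\tau)\langle f_\sigma,f_\tau\rangle^j=\Bigl\|\sum_{\sigma\in G}\pi(\sigma)f_\sigma^{\otimes j}\Bigr\|^2\le(1-\zeta)^{-2j}\Bigl\|\sum_{\sigma\in G}\pi(\sigma)g_\sigma^{\otimes j}\Bigr\|^2.
\]
Expanding the exponential in Lemma~\ref{lem:second} thus gives
\begin{equation}\label{eq:V}
\pi(G)^2\,\Pr[\Phi_M\text{ unsat}]\le V:=\sum_{\sigma,\tau\in G}\pi(\sigma)\pi(\tau)\bigl(e^{cK(\sigma,\tau)}-1\bigr).
\end{equation}

Our goal is to show that $V$ is small. For a function $F$ of two subcubes, write
\[
\Pi[F]:=\sum_{\sigma,\tau}\pi(\sigma)\pi(\tau)F(\sigma,\tau),\qquad\Pi_+[F]:=\sum_{\sigma,\tau}|\pi(\sigma)\pi(\tau)|\,F(\sigma,\tau),
\]
where both sums run over \emph{all} pairs. We begin with the low powers of $K$. They are small because of the terms dropped in~\eqref{eq:g}.

\begin{lemma}\label{lem:low}
Let $\alpha:=\gamma(D+1)-1\in(0,1)$. Then $0\le\sum_{1\le j\le J}c^j\,\Pi[K^j]/j!=\Oh(n^{-\alpha})$.
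\end{lemma}
\begin{proof}
Write $X:=4\langle\psi_\sigma,\psi_\tau\rangle=\sum_ip_iX_i$, where $X_i$ depends only on $(\sigma_i,\tau_i)$. Since $|\psi_\sigma|\le\frac23$, we have $|X_i|\le2$. The measure $\pi_i\otimes\pi_i$ has mass $1$ and total variation at most $(9/7)^2\le2$. Under it, $X_i$ has first moment $0$, and its $l$-th moment has modulus at most $2\cdot2^l\le3^l$ for $l\ge2$. So the Taylor coefficients of $t\mapsto\Pi[e^{tX/3}]$ are bounded in modulus by those of $\prod_i(e^{tp_i}-tp_i)$. We use $e^x-x\le\min\{e^x,e^{x^2}\}$ for $x\ge0$. For $1\le d\le n$ and $t>0$, this gives
\[
|\Pi[X^d]|\le3^d\,d!\,t^{-d}\exp\Bigl(tP_d+t^2\sum_{i>d}p_i^2\Bigr).
\]
Put $x=(d/n)^\gamma$. Then $P_d\le x$, and~\eqref{eq:spread} gives $\sum_{i>d}p_i^2\le x^2/((1-2\gamma)d)\le5x^2/d$. Choosing $t=d/x$, we get $|\Pi[X^d]|\le(3e^6x)^d\le(35^2x)^d$.

Now fix $1\le j\le J$ and put $z:=140\,(kj/n)^{\gamma/2}\le1$. For $1\le d\le kj$ we have shown that
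\[
\Bigl\|\sum_\sigma\pi(\sigma)\psi_\sigma^{\otimes d}\Bigr\|=2^{-d}\,\Pi[X^d]^{1/2}\le2^{-d}(z/4)^d.
\]
Expand $g_\sigma^{\otimes j}$ by~\eqref{eq:g}. Each term is a tensor product of $d$ copies of $\psi_\sigma$ and $kj-d$ copies of $q$, for some $d$. As $\|q\|\le\frac12$, the triangle inequality yields
\[
\Bigl\|\sum_\sigma\pi(\sigma)g_\sigma^{\otimes j}\Bigr\|\le\Bigl(2^{-k}\sum_{d>D}\binom kd(z/4)^d\Bigr)^j\le\bigl((5/8)^kz^{D+1}\bigr)^j.
\]
The square of the left-hand side is $2^{-kj}\Pi[K^j]$. With $c^j/j!\le(en/j)^j$ and $D\le k/\kappa$, we conclude
\[
0\le\frac{c^j}{j!}\Pi[K^j]\le\Bigl(ek^2\,140^{2D+2}\,(25/32)^k\,(j/n)^\alpha\Bigr)^j\le(j/n)^{\alpha j}\le(j/n)^\alpha k^{-\alpha(j-1)}.
\]
Summing over $j$ proves the lemma.
\end{proof}

\noindent
{\bf The overlap.}
For the high powers, we compare $K$ with the $k$-th power of the overlap
\[
Q:=2\langle\varphi_\sigma,\varphi_\tau\rangle=\sum_ip_i\,|\sigma_i\cap\tau_i|\in[0,2].
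\]
We abbreviate $S:=S_\sigma$ and $S':=S_\tau$.

\begin{lemma}\label{lem:error}
We have $K=Q^k+\Err(Q,S,S')$ for a polynomial $\Err$ of degree at most $k$. Let $\widehat\Err$ be obtained from $\Err$ by replacing each coefficient with its modulus. Then $\widehat\Err(2,x,x)\le\zeta e^{kx-32}$ for $0\le x\le1$. In particular, $|\Err|\le\zeta e^{k(S+S')-32}$.
\end{lemma}
\begin{proof}
Let $\eta:=D/k\le\frac12$. The function $g_\sigma$ is the value at $z=1$ of the polynomial $(q+z\psi_\sigma)^{\otimes k}$, minus the sum of its coefficients of degree at most $D$. By Cauchy's formula,
\[
g_\sigma=\int\bigl((1-z)q+z\varphi_\sigma\bigr)^{\otimes k}\,d\nu(z).
\]
Here $\nu$ is the unit mass at $1$ plus a complex measure on the circle $|z|=\eta$, and the latter has total variation at most $\sum_{d=0}^D\eta^{-d}\le2\eta^{-D}$. Put $\bar q:=\sum_ip_iq_i\le\frac12$. Then $2\langle\varphi_\sigma,q\rangle=\bar q+S/2$, so $K=\iint A^k\,d\nu(z)\,d\nu(z')$ with
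\[
A:=2(1-z)(1-z')\|q\|^2+z(1-z')(\bar q+S/2)+(1-z)z'(\bar q+S'/2)+zz'Q.
\]
The point $z=z'=1$ contributes $Q^k$. The rest of $\nu\otimes\nu$ has total variation at most $8\eta^{-2D}$ and defines $\Err$. If exactly one of $z,z'$ equals $1$, then
\[
\widehat A(2,x,x)\le\tfrac12(1+\eta)(1+x)+2\eta\le\tfrac12(1+x+6\eta).
\]
If both lie on the circle, then
\[
\widehat A(2,x,x)\le\tfrac12(1+\eta)^2+2\eta(1+\eta)+2\eta^2=\tfrac12(1+3\eta)^2.
\]
In both cases $\widehat A(2,x,x)^k\le2^{-k}e^{kx+6D}$. The claim follows from the definition of $\zeta$.
\end{proof}

Under $\pi_i\otimes\pi_i$, the size $|\sigma_i\cap\tau_i|$ takes the values $0,1,2$ with total weights
\begin{equation}\label{eq:law}
\frac2{(2-y_i)^2},\qquad\frac{2-4y_i}{(2-y_i)^2},\qquad\frac{y_i^2}{(2-y_i)^2}.
\end{equation}
These are nonnegative, because the pairs with exactly one star cancel against the pairs that agree. Define
\[
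\xi_i(t):=2+(2-4y_i)e^{tp_i}+y_i^2e^{2tp_i},\qquad\Psi(t):=\ln\Pi[e^{tQ}]=\sum_i\ln\frac{\xi_i(t)}{(2-y_i)^2}.
\]
For $0\le t\le3T/2$ we have
\begin{equation}\label{eq:xi}
\xi_i(t)\ge e^{tp_i}\qquad\text{and}\qquad y_i^2e^{tp_i}\le e^{-\mu_i/2}.
\end{equation}
At $t=T$ we have $e^{tp_i}=1/y_i$ and $\xi_i(T)=(2-y_i)/y_i$. This gives the identities that tie the second moment to the upper bound:
\begin{equation}\label{eq:key}
\Psi(T)=\Lambda(T),\qquad\Psi'(T)=1-s.
\end{equation}
We bound powers of $Q$ by $Q^{kb}\le(kb/(et))^{kb}e^{tQ}$. Accordingly, put $W_0:=U_0:=1$ and, for integers $b\ge1$,
\[
W_b:=\inf_{0<t\le3T/2}\Bigl(\frac{kb}{et}\Bigr)^{kb}e^{\Psi(t)},\qquad U_b:=\frac{c^b}{b!}\,W_b.
\]
Part (i) of the next lemma bounds the cost of ignoring the signs. Part (ii) shows that the cancellation in~\eqref{eq:law} survives multiplication by powers of $\Err$.

\begin{lemma}\label{lem:mixed}
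For all integers $b\ge0$:
\begin{enumerate}
\item[(i)] $\Pi_+[Q^{kb}e^{u(S+S')}]\le e^{\ek n}\,W_b$ for $0\le u\le T/8$;
\item[(ii)] $|\Pi[Q^{kb}\Err^a]|\le\zeta^a\,W_b$ for integers $0\le a\le n/k$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $0<t\le3T/2$, or $t=0$ if $b=0$.

(i) The sum $\Pi_+[e^{tQ+u(S+S')}]$ is a product over $i$. By~\eqref{eq:xi}, the $i$-th factor times $(2-y_i)^2$ is at most
\[
2+(2+4y_ie^{up_i})e^{tp_i}+y_i^2e^{2up_i}e^{2tp_i}\le\xi_i(t)\,(1+9e^{-\mu_i/4}).
\]
By~\eqref{eq:small} the product is at most $e^{\Psi(t)+\ek n}$, and (i) follows.

(ii) Let $Q^lS^vS'^{v'}$ be a monomial of $\Err^a$, so that $v,v'\le ka\le n$. Consider the entire function
\[
F(u,u'):=\Pi\bigl[Q^{kb+l}e^{uS+u'S'}\bigr]
\]
for complex $u,u'$ with $|u|=kv/16$ and $|u'|=kv'/16$. Then $w:=|u|+|u'|\le kn/8\le T/4$. Group the pairs $(\sigma,\tau)$ by the vector $(|\sigma_i\cap\tau_i|)_i$, which determines $Q$. The sum of $\pi(\sigma)\pi(\tau)e^{uS+u'S'}$ over a group is a product over $i$. Depending on $|\sigma_i\cap\tau_i|$, its $i$-th factor times $(2-y_i)^2$ is
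\[
2,\qquad2-2y_ie^{2up_iq_i}-2y_ie^{2u'p_iq_i},\qquad\text{or}\qquad y_i^2e^{2(u+u')p_iq_i}.
\]
The moduli are at most $2$, $\,2-4y_i+2y_i(e^{wp_i}-1)$ and $y_i^2e^{wp_i}$. Multiply these by $1$, $e^{tp_i}$ and $e^{2tp_i}$ and add them. By~\eqref{eq:xi}, the result is
\[
\xi_i(t)+(e^{wp_i}-1)(2y_i+y_i^2e^{tp_i})e^{tp_i}\le\xi_i(t)\,(1+3wp_ie^{-\mu_i/4}).
\]
By~\eqref{eq:small}, $\sum_i3wp_ie^{-\mu_i/4}\le\ek w/k\le(v+v')\ln2$. Since $Q^l\le2^l$, it follows that $|F(u,u')|\le2^{l+v+v'}W_b$. Cauchy's estimate and $v!\le v^v$ now give
\[
\bigl|\Pi[Q^{kb+l}S^vS'^{v'}]\bigr|=\bigl|\partial_u^v\partial_{u'}^{v'}F(0,0)\bigr|\le2^l\,(32/k)^{v+v'}\,W_b.
\]
Summing over the monomials, we get $|\Pi[Q^{kb}\Err^a]|\le\widehat\Err(2,\frac{32}k,\frac{32}k)^aW_b$. This is at most $\zeta^aW_b$ by Lemma~\ref{lem:error}.
\end{proof}

It remains to estimate $U_b$. This is where the exact value of $\rho_k(\vec p)$ enters. Let $B:=\lfloor3b_*/2\rfloor$.

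\begin{lemma}\label{lem:U}
We have
\begin{enumerate}
\item[(i)] $U_b\le(en/b)^b$ for $1\le b\le B$;
\item[(ii)] $U_b\le e^{-2\zeta n}$ for $J/2\le b\le B$;
\item[(iii)] $U_B\le e^{-n/25}$ and $\sum_{b=0}^BU_b\le e^{\ek n}$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $0\le t\le3T/2$, the inequality $\ln x\le x-1$ and the distribution~\eqref{eq:law} give
\[
\Psi(t)-t\le-\sum_i(1-e^{-tp_i})\,\frac{2-y_i^2e^{tp_i}}{(2-y_i)^2}\le-\frac18\sum_i\min\{1,tp_i\}.
\]
For $1\le b\le B$ we may choose $t=kb$. Let $h$ be the number of $i$ with $kbp_i\ge1$. Then
\begin{equation}\label{eq:W}
W_b\le\exp\bigl(-\tfrac18(h+kb(1-P_h))\bigr)\le1,
\end{equation}
which proves (i).

Next let $J/2\le b\le e^{-10}n$ and $L:=\ln(n/b)$. By~\eqref{eq:sizes}, $10\le L\le\ek k$. If $h\ge\sqrt{bn}$, then $h\ge be^{L/2}\ge8b(L+2)$. Otherwise $P_h\le e^{-\gamma L/2}$, and
\[
kb(1-P_h)\ge b\min\{k/2,\kappa L/4\}\ge8b(L+2).
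\]
In both cases~\eqref{eq:W} gives $U_b\le e^{b(L+1)}e^{-b(L+2)}\le e^{-J/2}\le e^{-2\zeta n}$.

Now let $e^{-10}n\le b\le B$. Write $b=xb_*$, so that $x\in[e^{-10},\frac32]$, and choose $t=xT$. Then $kb/t=1-s$. By~\eqref{eq:star} and $b!\ge(b/e)^b$,
\[
U_b\le(c/c_*)^be^{F(x)}\le e^{-2\zeta n+F(x)},\qquad\text{where }F(x):=xb_*(1-k-\ln x)+\Psi(xT).
\]
By~\eqref{eq:star} and~\eqref{eq:key},
\[
F(1)=\Lambda(T)-(k-1)b_*=0,\qquad F'(1)=T(1-s)-kb_*=0.
\]
The $i$-th summand of $\Psi''(t)$ is $p_i^2$ times the variance of an exponential tilt of~\eqref{eq:law}. This variance is at most the tilted probability of the values $0$ and $2$. By~\eqref{eq:xi}, that probability is
\[
\frac{2+y_i^2e^{2tp_i}}{\xi_i(t)}\le2e^{-x\mu_i}+e^{-\mu_i/2}.
\]
So~\eqref{eq:small} gives $F''(x)\le-b_*/x+\ek n\le-b_*/2$ on $[e^{-10},\frac32]$. Therefore $F(x)\le-b_*(x-1)^2/4$. This completes (ii). It also gives $U_B\le e^{-n/25}$, as $\frac{\ln2}{16}>\frac1{25}$.

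Finally, (i) gives $U_b\le(ek)^{n/k}$ for $b<J/2$, because $J\le n/k$. Together with (ii), this bounds the sum in (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sat}]
By Lemma~\ref{lem:error},
\[
e^{cK}-1=\sum_{(a,b)\ne(0,0)}Y_{a,b},\qquad Y_{a,b}:=\frac{(c\Err)^a}{a!}\cdot\frac{(cQ^k)^b}{b!}.
\]
Call $(a,b)$ \emph{inner} if $a\le n/k$ and $b\le B$. We bound the sum $V$ of~\eqref{eq:V} in three steps.

\emph{Step 1: only inner terms matter.}
On $G\times G$ we have $|c\Err|\le\zeta n$ and $Q\le1+\frac32S\le1+0.15/k$. Hence $cQ^k\le e^{0.15}c_*\le1.2\,b_*\le0.8(B+1)$, and so
\[
\sum_{b>B}\frac{(cQ^k)^b}{b!}\le4\,\frac{(cQ^k)^B}{B!}.
\]
By Lemmas~\ref{lem:mixed}(i) and~\ref{lem:U}(iii), the terms with $b>B$ contribute at most $4e^{\zeta n+\ek n}U_B=e^{-\Omega(n)}$ to $V$ in absolute value. By~\eqref{eq:sizes},
\[
\sum_{a>n/k}\frac{(\zeta n)^a}{a!}\le\sum_{a>n/k}(e\zeta k)^a\le e^{-n/3}.
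\]
By the same two lemmas, the terms with $b\le B$ and $a>n/k$ contribute at most $e^{-n/3+\ek n}$.

\emph{Step 2: for inner terms, the restriction to $G$ can be dropped.}
The indicator of the complement of $G\times G$ is at most $\exp(\frac{kn}{32}(S+S')-\frac n{320})$. For $a\le n/k$, Lemma~\ref{lem:error} gives $|c\Err|^a\le(\zeta n)^ae^{n(S+S')}$. We apply Lemma~\ref{lem:mixed}(i) with $u=n+kn/32\le T/8$ and obtain
\[
\sum_{(a,b)\text{ inner}}\Pi_+\bigl[\mathbf 1_{(G\times G)^c}\,|Y_{a,b}|\bigr]\le e^{-n/320+\zeta n+\ek n}\sum_{b=0}^BU_b=e^{-\Omega(n)}.
\]
The term $a=b=0$ also shows that $\pi(G)^2=1\pm e^{-\Omega(n)}$. By Steps 1 and 2,
\[
V\le\sum_{(a,b)\ne(0,0)\text{ inner}}\Pi[Y_{a,b}]+e^{-\Omega(n)}.
\]

\emph{Step 3: the inner terms.}
All pairs with $1\le a+b\le J$ are inner. Their sum is $\sum_{1\le j\le J}c^j\Pi[K^j]/j!$, which is $\Oh(n^{-\alpha})$ by Lemma~\ref{lem:low}. For an inner pair with $a+b>J$, Lemma~\ref{lem:mixed}(ii) gives
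\[
|\Pi[Y_{a,b}]|\le\frac{(\zeta n)^a}{a!}\,U_b.
\]
By Lemma~\ref{lem:U}(ii), the pairs with $b\ge J/2$ sum to at most $(B+1)e^{-\zeta n}$. If $b<J/2$, then $J/2<a\le n$, so Lemma~\ref{lem:U}(i) gives $U_b\le(en/a)^a$. By~\eqref{eq:sizes}, each of these $\Oh(n^2)$ terms is at most $(4e^2\zeta n^2/J^2)^a\le e^{-J/2}$.

Altogether $V=\Oh(n^{-\alpha})$, and by~\eqref{eq:V} the formula $\Phi_M$ is satisfiable with high probability. Since $\rho_k(\vec p)\le2^k$ and $2^k\zeta\le8e^{32}(2e^3\kappa)^{2D}$, we have
\[
\frac Mn=(1-\zeta)^2(1-2e^{10}\zeta)\,\rho_k(\vec p)\ge\rho_k(\vec p)-(\kappa_0\kappa)^{2D}+1
\]
for a sufficiently large absolute constant $\kappa_0$. The theorem follows from~\eqref{eq:transfer2}.
\end{proof}

The theorem stays true if $\kappa_0$ is increased. As $D\le k/\kappa$, we can and do choose $\kappa_0$ so large that
\begin{equation}\label{eq:gap}
(\kappa_0\kappa)^{2D}\le2^{k/2}\qquad\text{whenever }\kappa\ge\kappa_0.
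\end{equation}

\section{Location of the Threshold for the Concrete Power Law}\label{sec:location}

We now evaluate $\rho_k(\vec p)$ in terms of the function $\theta$ from~\eqref{eq:theta}.

\thmlocation
\begin{proof}
In all three parts write $\kappa=k\gamma_\beta$, which agrees with the notation of (c). By Lemma~\ref{lem:spread}, Theorem~\ref{thm:sat} applies for large $k$ with $\gamma=\min\{\gamma_\beta,\frac25\}$. Its error term is polynomial in $k$ in (a) and (b). In (c) it is at most $2^{k/2}$, by~\eqref{eq:gap}. So it is negligible in each case. In view of Theorem~\ref{thm:unsat}, it suffices to prove the three statements with $r^\pm$ replaced by an arbitrary limit point $\rho$ of $\rho_k(\vec p)$ as $n\to\infty$.

Pass to a subsequence along which $\gamma_\beta T/n$ converges to some $u\in[\kappa/2,\kappa]$. With $s:=\gamma_\beta\theta'(u)$, equations~\eqref{eq:stationary} and~\eqref{eq:star} become
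\begin{equation}\label{eq:limit}
u\,(1+(k-1)s)=\kappa\,\theta(u),\qquad\frac\rho{2^k}=\frac u{\kappa(1-s)^{k-1}}=\frac{\theta(u)}{(1+(k-1)s)(1-s)^{k-1}}.
\end{equation}

(a) Here $u\to\infty$, and~\eqref{eq:theta} gives
\[
\ln2-\theta(u)\sim\theta'(u)\sim\frac{(\beta-1)e^{-u}}{2u}.
\]
Thus $ks=\Oh(e^{-\kappa/2})$, and the first equation of~\eqref{eq:limit} yields $u=\kappa\ln2+o(1)$. Consequently
\begin{equation}\label{eq:asymptotics}
\ln2-\theta(u)\sim\frac{(\beta-1)2^{-\kappa}}{2\kappa\ln2},\qquad ks\sim\frac{(\beta-1)2^{-\kappa}}{2\ln2},\qquad\frac\rho{2^k}-\theta(u)\sim\frac{\ln2}2\,(ks)^2.
\end{equation}
The last relation uses $(1+(k-1)s)(1-s)^{k-1}=1-\binom k2s^2+\Oh((ks)^3)$. Since $k-\kappa=k/(\beta-1)$, part (a) follows.

(b) Put $u_1:=\kappa\rsf/(2^k-1)$. By~\eqref{eq:sf},
\[
\rsf=2^k\theta(u_1)+\Oh(1),\qquad u_1=\kappa\,\theta(u_1)+\Oh(k2^{-k}).
\]
Corollary~\ref{cor:sf} and part (a) give $u_1\ge\kappa/2$, and hence $u_1=\kappa\ln2+o(1)$. Between $u$ and $u_1$ we therefore have $\kappa\theta'\sim ks=o(1)$. By~\eqref{eq:limit},
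\[
u_1-u=\kappa\,(\theta(u_1)-\theta(u))+u(k-1)s+\Oh(k2^{-k}).
\]
It follows that $u_1-u\sim uks$ and $\theta(u_1)-\theta(u)\sim(ks)^2\ln2$. With~\eqref{eq:asymptotics}, we get
\[
\rsf-\rho=(1+o(1))\,2^k\,\frac{\ln2}2\,(ks)^2+\Oh(1).
\]
This proves (b), because $k-2\kappa=k(3-\beta)/(\beta-1)$ is a positive multiple of $k$.

(c) Now $\beta\to2$. Put $I(u):=\int_u^\infty\frac{dv}{v(2e^v-1)}$. Uniformly on $[\kappa/2,\kappa]$, we have $\theta'(u)\to I(u)$ and
\[
\theta(u)\to\int_1^\infty\ln(2-e^{-uv})\,\frac{dv}{v^2}=\ln(2-e^{-u})+uI(u),
\]
by integration by parts. Also $(k-1)s=\kappa I(u)+o(1)$. In the first equation of~\eqref{eq:limit} the terms $\kappa uI(u)$ cancel, leaving $u=\kappa\ln(2-e^{-u})+o(1)$. The equation $u=\kappa\ln(2-e^{-u})$ has a unique positive root, since its right-hand side is strictly concave and bounded, with value $0$ and slope $\kappa>1$ at $0$. So $u$ converges to this root. By~\eqref{eq:limit}, $2^{-k}\rho=(u/\kappa)e^{\kappa I(u)}+o(1)$.
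\end{proof}

\section{A Lower Bound for All Exponents Above \texorpdfstring{$\frac{2k-1}{k-1}$}{(2k-1)/(k-1)}}\label{sec:all}

A simpler choice of weights in Lemma~\ref{lem:second} works down to the critical exponent. We borrow from~\cite{FKRSS} the idea of relying on the rarest variables of each clause, but we use them only when all other literals are false.

\thmall
\begin{proof}
The assumption on $\beta$ says that $\kappa>1$. Put $\kappa':=\min\{\kappa,\frac65\}$ and $\gamma:=\kappa'/k\le\min\{\gamma_\beta,\frac25\}$. We generate the variable of each literal from a uniform \emph{mark} $z\in(0,1]$, taking $x_i$ if $P_{i-1}<z\le P_i$. Lemma~\ref{lem:second} and its proof apply equally to marked clauses.

Let $\pi$ be the uniform distribution on $G=\{0,1\}^n$, and let $\varphi_\sigma(\ell)$ indicate that $\ell$ is false under $\sigma$. Define $f_\sigma(C)$ as a product over the literals of $C$. The three literals with the largest marks contribute $2\varphi_\sigma(\ell)-1$, and all others contribute $\varphi_\sigma(\ell)$. Then $f_\sigma=1$ on the clauses violated by $\sigma$.

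Let $\sigma,\tau$ be independent and uniform. Put $\omega(z):=1$ if they agree on the variable with mark $z$, and $\omega(z):=-1$ otherwise. Let $X(y):=\int_y^1\omega(z)\,dz$ and $K:=2^{k-3}\langle f_\sigma,f_\tau\rangle$. Averaging $f_\sigma f_\tau$ over the signs of the literals gives a factor $\omega(z)$ for each of the three largest marks, and a factor $0$ or $\frac12$ for each other mark. Given the other marks, with maximum $y$, the three largest are distributed as independent uniform points of $(y,1]$. Hence
\[
|K|\le1\qquad\text{and}\qquad|K|\le\int|X(y)|^3\,d\nu(y),
\]
where $\nu([0,y])=\binom k3y^{k-3}$ for $0\le y\le1$. For $k=3$, this is the unit mass at $0$.

If $z$ is a mark of $x_i$, then $z\le(i/n)^{\gamma_\beta}$ by Lemma~\ref{lem:spread}. So~\eqref{eq:concrete} gives $p_i\le2\gamma_\beta z^{1-1/\gamma}/n$ for large $n$. Thus $X(y)$ is a weighted sum of independent signs with variance at most
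\[
\frac{2\gamma_\beta}n\int_y^1z^{1-1/\gamma}\,dz\le\frac{12\kappa}{k^2n}\,y^{2-1/\gamma}.
\]
Fix $1\le j\le n$, and put $v:=(j/n)^\gamma$ and $\bar y:=\max\{y,v\}$. Write $\|\cdot\|_d$ for the $L^d$ norm over $(\sigma,\tau)$. Khintchine's inequality states that $\|X(\bar y)\|_d\le\sqrt d\,\|X(\bar y)\|_2$ for $d\ge2$. It gives
\[
\|X(y)\|_{3j}\le(v-y)_++A(y),\qquad A(y):=\frac{6\sqrt\kappa}k\,\bar y\,(v/\bar y)^{1/(2\gamma)}.
\]
We have $\int(v-y)_+^3\,d\nu=v^k$. Since $3/(2\gamma)\ge5k/4$, also
\[
\int A^3\,d\nu\le36\kappa^{3/2}\Bigl(v^k+k\int_v^\infty y^{k-1}(v/y)^{5k/4}\,dy\Bigr)=180\,\kappa^{3/2}v^k.
\]
Two applications of Minkowski's inequality yield
\[
\|K\|_j\le\int\|X(y)\|_{3j}^3\,d\nu\le(1+180^{1/3})^3\kappa^{3/2}v^k\le300\,\kappa^{3/2}(j/n)^{\kappa'}.
\]
For $j>n$ we use $|K|\le1$. With $M:=2^kn/(15000\,\kappa^{3/2})$, Lemma~\ref{lem:second} gives
\[
\Pr[\Phi_M\text{ unsat}]\le\sum_{j\ge1}\Bigl(\frac{e\,2^{3-k}M}j\,\|K\|_j\Bigr)^j\le\sum_{j\ge1}\Bigl(\tfrac12\min\{1,j/n\}^{\kappa'-1}\Bigr)^j=\Oh(n^{1-\kappa'}).
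\]
The first claim follows from~\eqref{eq:transfer2}.

If $\kappa\le\frac52\kappa_0$, the first claim implies the second. Otherwise $k\min\{\gamma_\beta,\frac25\}\ge\kappa_0$. Then Theorem~\ref{thm:sat}, together with~\eqref{eq:star} and~\eqref{eq:gap}, gives $r^-(k,\beta)\ge2^{k-1}-2^{k/2}\ge2^{k-2}$.
\end{proof}

\section{Discussion}

For every fixed power law with $\beta>2$ and large $k$, we have located the satisfiability transition up to an additive error polynomial in $k$. We close with two observations on the concrete power law and with what remains open.

First, a power law lowers the threshold by an amount exponential in $k$, for every fixed $\beta>2$. The term $2^{k/(\beta-1)}/k$ in Theorem~\ref{thm:location} comes from the endpoint $v=1$ of the integral~\eqref{eq:theta}, that is, from the rarest variables. So the frequent variables determine the critical exponent $\frac{2k-1}{k-1}$, while the rare ones determine the main correction to $2^k\ln2$.

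Second, for $k\ge3$ the threshold does not tend to zero as $\beta$ decreases to $\frac{2k-1}{k-1}$. By Theorem~\ref{thm:all} it stays above $c_02^k$, whereas it is zero for every smaller exponent~\cite{FKRSS}.

Our bounds do not determine the threshold exactly for any fixed $k\ge3$, and we do not show that $r^-=r^+$. We have also made no attempt to optimize $\kappa_0$ or the degree of the error term. It would be interesting to find the smallest $\kappa$ for which the formula of Theorem~\ref{thm:location}(c) holds.

\end{document}
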